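# Robust Text Analysis with Long Documents: A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Topic models are set-identified, so their Bayesian output depends on the prior. The main theorem of Ke, Montiel Olea and Nesbit asserts that, for long documents, the range of posterior means of a continuous functional is approximated by its range over the Non-negative Matrix Factorizations of the term-document frequency matrix. We show that the theorem is false as stated, and therefore has no proof at its stated strength. It fails with three terms, three topics, six documents, positive term probabilities, and a uniform prior. We give a short proof of the sharp replacement: the approximation holds for all consistent priors if and only if the bounds of the identified set are continuous at the true term-document matrix. An elementary argument then shows that, for almost every value of the model's parameters, this condition holds for all continuous functionals at once.

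Keywords: Topic Models, Non-negative Matrix Factorization, Robust Bayes, Continuity of Identified Sets.

# 1 INTRODUCTION

Empirical work with text often summarizes each document by the shares it devotes to a few topics. In the Latent Dirichlet Allocation (LDA) model of Blei, Ng and Jordan (2003), the likelihood does not determine these shares, however long the documents are. It is therefore useful to know how far a posterior mean can move when the prior changes.

Ke, Montiel Olea and Nesbit (n.d.), henceforth KMN, answer this question in their Theorem 2. They assert that the range of posterior means is asymptotically the range of the functional over the Non-negative Matrix Factorizations (NMF) of the observed frequencies. Theirs is the only proof we know. Most of it goes into a lemma stating that the bounds of the identified set are continuous in the term-document matrix.[1]

That lemma is false, and so is the theorem. This paper consequently cannot offer a simpler proof of the statement as printed. It offers a short proof for exactly those functionals and true matrices for which the statement holds.

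Our first result establishes continuity for almost every parameter value. A single formula perturbs a strictly positive factorization, and it replaces KMN's constrained least-squares construction. A monotonicity argument shows that, almost always, strictly positive factorizations are the only ones that need to be considered.

Our second result shows that continuity is necessary and sufficient for the approximation. It requires neither KMN's rank condition nor their neighborhood condition. Our third result is a counterexample that satisfies all of their hypotheses.

Several ingredients come from earlier work. The formula for the range of posterior means, and the passage from continuity to consistency, are due to Giacomini and Kitagawa (2021). Like KMN, we follow that outline for sufficiency. The necessity proof uses the posterior consistency argument of Schwartz (1965). Generic continuity is a known property of semi-algebraic correspondences (Daniilidis and Pang, 2009), although our proof does not use that theory. The counterexample draws on the geometry of nested triangles developed by Mond, Smith and van Straten (2003) and Kubjas, Robeva and Sturmfels (2015).[2] We know of no earlier counterexample to KMN's theorem. The proofs below assume only textbook facts, including Pinsker's inequality and a measurable selection theorem.

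Section 2 sets up the model. Section 3 studies the identified set, and Section 4 the range of posterior means. Section 5 gives the counterexample, and Section 6 concludes. All proofs of the three theorems are in the Supplementary Material.

NOTATION: $\mathcal S_{a,b}$ is the set of $a\times b$ column stochastic matrices. $A^d$ is column $d$ of $A$, and $\|A\|=\max_d\|A^d\|_1$. We write $\mathbf 1$ for a vector of ones and $J_a$ for the $a\times a$ matrix of ones. $KL$ is the Kullback-Leibler divergence, and Pinsker's inequality is $\|p-q\|_1^2\le 2KL(p\|q)$.

[1] This is their Lemma 3. It reappears as Lemma 1 in the supplement to the published version (Ke, Montiel Olea and Nesbit, 2024). Our statements about their theorem refer to its wording in the working paper.

[2] Krone and Kubjas (2019) relate the rigidity of factorizations to the boundary of the set of factorizable matrices. Destroying tightly nested triangles by enlarging the inner polygon appears in Eggermont, Horobeţ and Kubjas (2014, Example 5.4), who credit Moitra. We use this device at an interior point of the model, where other factorizations survive.

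# 2 STATISTICAL MODEL

There are $V$ terms, $D$ documents and $K$ topics, with $1<K\le\min\{V,D\}$ fixed. The parameter is a pair $(B,\Theta)$ in $\Gamma=\mathcal S_{V,K}\times\mathcal S_{K,D}$. The columns of $B$ are topics, and those of $\Theta$ are topic shares. The term-document matrices allowed by the model form the compact set

$$\mathcal M=\{B\Theta:(B,\Theta)\in\Gamma\}.$$

Let $P_0\in\mathcal M$ be the true matrix. In the corpus $C$, the term counts $(n_{t,d})_t$ of document $d$ are multinomial with $N_d$ trials and probabilities $P_0^d$, independently across documents. Put $\widehat P_{t,d}=n_{t,d}/N_d$. Limits are taken as $n=\min_dN_d\to\infty$.

Up to a factor that depends only on the data, the likelihood of $(B,\Theta)$ is $e^{-R(B\Theta)}$, where

$$R(P)=\sum_{d=1}^D N_d\,KL(\widehat P^d\|P^d)\ \ge\ \frac n2\,\|P-\widehat P\|^2. \tag{1}$$

# 3 IDENTIFICATION

The data can reveal only the product $B\Theta$.[3] Define

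$$F(P)=\{(B,\Theta)\in\Gamma:B\Theta=P\},$$

and let $F^+(P)$ consist of the pairs in $F(P)$ whose entries are all strictly positive. For a continuous functional $\lambda:\Gamma\to\mathbb R$, the bounds of the identified set are

$$l(P)=\min_{F(P)}\lambda,\qquad u(P)=\max_{F(P)}\lambda,\qquad P\in\mathcal M.$$

Their continuity is always understood relative to $\mathcal M$.

If $P_m\to P$, every limit point of factorizations of the $P_m$ is a factorization of $P$. Since $\Gamma$ is compact, $u$ is upper semicontinuous and $l$ is lower semicontinuous. The opposite inequalities are the difficult ones.

**Definition 1.** *A matrix $P\in\mathcal M$ is* regular *if it has rank $K$ and $F^+(P)$ is dense in $F(P)$.*

**Theorem 1.**

*(a) If $P_0$ is regular, then $l$ and $u$ are continuous at $P_0$ for every continuous $\lambda$.*

*(b) The matrix $B_0\Theta_0$ is regular for Lebesgue-almost every $(B_0,\Theta_0)\in\Gamma$.*

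*(c) Suppose that $P_0$ has rank $K$ and positive entries, and that all column stochastic matrices of rank $K$ near $P_0$ belong to $\mathcal M$. Then the converse of (a) holds.*

*Proof.* See Section A.1. □

Part (a) holds because a strictly positive factorization has room to move in every direction. For part (b), mix each topic with a little of the uniform distribution, and each document with a little of the average document. This makes every factorization strictly positive. As the mixing increases, a factorization that is feasible at one instant is strictly positive at all later instants. This leaves room for only countably many instants at which regularity fails.

A matrix with a zero entry is never regular, but the bounds may still be continuous there. For example, semicontinuity and $l\le u$ give continuity whenever $l(P_0)=u(P_0)$.

[3] The product does not determine the factors, even up to permutations. This is KMN's Theorem 1, which has a two-line proof. Let $B$ consist of the first $K$ unit vectors, take any $\Theta$, and put $G=(I+J_K/K)/2$. The pairs $(B,G\Theta)$ and $(BG,\Theta)$ lie in $\Gamma$ and have the same product, but no column of $BG$ is a unit vector.

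# 4 PRIOR ROBUST BAYESIAN ANALYSIS

Fix a prior $\pi$ on $\mathcal M$, and let $\Pi(\pi)$ be the class of priors on $\Gamma$ under which $B\Theta$ has law $\pi$. Let $L$ and $U$ be the infimum and supremum of the posterior mean of $\lambda$ over this class. We call $\pi$ *consistent* if

$$\pi(\|P-P_0\|>r\mid C)\xrightarrow{p}0\quad\text{for every }r>0.$$

The proposed approximation to $[L,U]$ uses the following set.

**Definition 2** (as in KMN). *$\mathrm{NMF}(\widehat P)$ is the set of column stochastic pairs that minimize*

$$\sum_{d}N_d\sum_t\Big[\widehat P_{t,d}\log\frac{\widehat P_{t,d}}{(B\Theta)_{t,d}}-\widehat P_{t,d}+(B\Theta)_{t,d}\Big] \tag{2}$$

*over all $B\in\mathbb R_+^{V\times K}$ and $\Theta\in\mathbb R_+^{K\times D}$. The minimum and maximum of $\lambda$ on this set are $\widehat L$ and $\widehat U$.*

KMN's Theorem 2 assumes that $\lambda$ is continuous, that $\pi$ is consistent, that $P_0$ has rank $K$, and that every matrix in a neighborhood of $P_0$ has a factorization in $\Gamma$. Its conclusion, written in terms of the endpoints of the two random intervals, is

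$$L-\widehat L\xrightarrow{p}0\qquad\text{and}\qquad U-\widehat U\xrightarrow{p}0. \tag{3}$$

The next result determines when this is correct.

**Theorem 2.** *Fix any $P_0\in\mathcal M$ and any continuous $\lambda$. The following are equivalent.*

*(i) The bounds $l$ and $u$ are continuous at $P_0$.*

*(ii) The approximation (3) holds for every sequence of document lengths with $n\to\infty$ and every prior that is consistent along that sequence.*

*Under (i), both $(L,U)$ and $(\widehat L,\widehat U)$ converge in probability to $(l(P_0),u(P_0))$ for all such lengths and priors.*

*Proof.* See Section A.2. □

The idea is that $U$ is an average of values of $u$ near $P_0$, while $\widehat U$ is a single value of $u$ near $P_0$. The proof does not need $\widehat P$ to belong to $\mathcal M$, and the documents may grow at unrelated rates. At a discontinuity, two consistent priors give ranges that stay apart. In that case no statistic that ignores $\pi$ can approximate both.

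Theorems 1 and 2 together give the following.

**Corollary.** *There is a Lebesgue-null subset of $\Gamma$, depending only on $V$, $K$ and $D$, with the following property. If $P_0=B_0\Theta_0$ for some $(B_0,\Theta_0)$ outside this set, then (3) holds for every continuous $\lambda$ and every consistent $\pi$.*

In particular, the conclusion holds with probability one when the true parameters are drawn from the Dirichlet distributions of LDA.

# 5 ILLUSTRATION: A COUNTEREXAMPLE

KMN's hypotheses do not remove the exceptional set. Let $V=K=3$ and $D=6$, and take

$$P_0=\frac1{20}\begin{pmatrix}10&10&9&1&9&1\\ 9&1&10&10&1&9\\ 1&9&1&9&10&10\end{pmatrix},\qquad \lambda(B,\Theta)=\max_{t,k}B_{t,k}. \tag{4}$$

The functional is the largest probability that any topic assigns to a single term. It is continuous and does not depend on topic labels.

The first three columns of $P_0$ are linearly independent, so $P_0$ has rank $K$. Every $P\in\mathcal S_{3,6}$ has the factorization $(I,P)$. Hence $\mathcal M=\mathcal S_{3,6}$, and the neighborhood hypothesis holds whether or not neighborhoods are restricted to matrices of rank at most $K$.

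**Theorem 3.** *In example (4), let all documents have length $n$ and let $\pi$ be uniform on $\mathcal S_{3,6}$. Then $\pi$ is consistent, so all hypotheses of KMN's Theorem 2 hold. However, $l$ is discontinuous at $P_0$, and for some $c>0$,*

$$\liminf_{n\to\infty}\ \mathbb P\big(L-\widehat L\ge c\big)>0.$$

*Proof.* See Section A.3. □

At $P_0$, the documents can be explained by three topics that each split their mass equally between two terms. This gives $l(P_0)=1/2$. These topics span a triangle with two documents on each side. If the documents move slightly outward, no nearby triangle in the simplex contains them, and $l$ jumps to at least $3/4$. With non-vanishing probability, $\widehat P$ falls on the low side of this jump while the posterior keeps mass on the high side.

The example also locates a gap in KMN's lemma. To factor a nearby matrix, their construction keeps the zero pattern of the topic shares. It regresses each perturbed document on the topics that the document originally used, and then treats the fit as exact. A perturbed document need not lie in the span of those topics.

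# 6 CONCLUSION

The range of a functional over the NMFs of the frequency matrix approximates its range of posterior means for almost every value of the LDA parameters. For a given functional and true matrix, it does so for all consistent priors exactly when the bounds of the identified set are continuous there.

The existence of factorizations near the true matrix does not ensure this continuity. For positive matrices satisfying KMN's hypotheses, the approximation is valid for all continuous functionals and consistent priors exactly when every factorization is a limit of strictly positive ones.

# References

**Bertsekas, Dimitri P., and Steven E. Shreve.** 1978. *Stochastic Optimal Control: The Discrete Time Case.* Academic Press.

**Blei, David M., Andrew Y. Ng, and Michael I. Jordan.** 2003. "Latent Dirichlet Allocation." *Journal of Machine Learning Research*, 3: 993–1022.

**Daniilidis, Aris, and C. H. Jeffrey Pang.** 2009. "Continuity of Set-Valued Maps Revisited in the Light of Tame Geometry." arXiv:0905.0373.

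**Eggermont, Rob H., Emil Horobeţ, and Kaie Kubjas.** 2014. "Algebraic Boundary of Matrices of Nonnegative Rank at Most Three." arXiv:1412.1654.

**Giacomini, Raffaella, and Toru Kitagawa.** 2021. "Robust Bayesian Inference for Set-Identified Models." *Econometrica*, 89(4): 1519–1556.

**Ke, Shikun, José Luis Montiel Olea, and James Nesbit.** n.d. "A Robust Machine Learning Algorithm for Text Analysis." Working paper.

**Ke, Shikun, José Luis Montiel Olea, and James Nesbit.** 2024. "Robust Machine Learning Algorithms for Text Analysis." *Quantitative Economics*, 15(4): 939–970, and Supplement.

**Krone, Robert, and Kaie Kubjas.** 2019. "Uniqueness of Nonnegative Matrix Factorizations by Rigidity Theory." arXiv:1902.02868.

**Kubjas, Kaie, Elina Robeva, and Bernd Sturmfels.** 2015. "Fixed Points of the EM Algorithm and Nonnegative Rank Boundaries." *The Annals of Statistics*, 43(1): 422–461.

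**Mond, David, Jim Smith, and Duco van Straten.** 2003. "Stochastic Factorizations, Sandwiched Simplices and the Topology of the Space of Explanations." *Proceedings of the Royal Society A*, 459: 2821–2845.

**Schwartz, Lorraine.** 1965. "On Bayes Procedures." *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 4: 10–26.

# A Supplementary Material

Replacing $\lambda$ by $-\lambda$ exchanges upper and lower bounds, so Sections A.1 and A.2 treat only the upper ones.

## A.1 Proof of Theorem 1

PART (a): Fix $(B_0,\Theta_0)\in F^+(P_0)$. Both factors have rank $K$, so there is a matrix $H$ with $\Theta_0H=I$. For $P\in\mathcal M$ near $P_0$, set

$$B=PH,\qquad \Theta=(B'B)^{-1}B'P.$$

This pair is continuous in $P$ and equals $(B_0,\Theta_0)$ at $P_0$, so it is strictly positive near $P_0$.

The $K$ independent columns of $B$ lie in the column space of $P$, which has dimension at most $K$. They therefore span it, and $B\Theta=P$. Moreover,

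$$\mathbf 1'B=\mathbf 1'H=\mathbf 1'\Theta_0H=\mathbf 1',\qquad \mathbf 1'\Theta=\mathbf 1'B\Theta=\mathbf 1'P=\mathbf 1'.$$

Thus $(B,\Theta)\in F(P)$, and $\liminf_{P\to P_0}u(P)\ge\lambda(B_0,\Theta_0)$. By density, the supremum of the right side over $F^+(P_0)$ is $u(P_0)$. Together with upper semicontinuity, this proves (a).

PART (b): Let $\mathcal A\supset\Gamma$ be the affine space of real pairs $(B,\Theta)$ with unit column sums. For $s\in\mathbb R$, define

$$S_s=e^{-s}I+(1-e^{-s})J_V/V,\qquad T_s=e^{-s}I+(1-e^{-s})J_D/D,$$

and $\phi_s(B,\Theta)=(S_sB,\Theta T_s)$. Since $S_rS_s=S_{r+s}$ and $T_rT_s=T_{r+s}$, the maps $\phi_s$ form a group of affine bijections of $\mathcal A$.

If $(B,\Theta)\in\Gamma$ has a product of rank $K$, then $\Theta$ has no zero row. So $S_sB$ and $\Theta T_s$ are strictly positive for $s>0$. That is,

$$\phi_s(F(P))\subseteq F^+(S_sPT_s)\qquad\text{if }s>0\text{ and }\operatorname{rank}P=K. \tag{5}$$

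Let $Z$ be the set of pairs in $\Gamma$ whose product has rank $K$ but is not regular. Let $\mathcal O$ be a countable base of open sets for $\mathcal A$. Density fails at $P$ exactly when some $O\in\mathcal O$ meets $F(P)$ but not $F^+(P)$. For each $O$, the sets $\{P:O\cap F(P)\ne\emptyset\}$ and $\{P:O\cap F^+(P)\neq\emptyset\}$ are continuous images of $\sigma$-compact sets. Hence $Z$ is Borel.

Fix $\gamma=(B,\Theta)\in\mathcal A$ and write $Q_s=S_sB\Theta T_s$. Suppose $\phi_s(\gamma)\in Z$. Since $\phi_s$ carries $\mathcal O$ to another base, there is an $O\in\mathcal O$ such that

$$\phi_s(O)\text{ meets }F(Q_s)\text{ but not }F^+(Q_s).$$

By (5), $\phi_r(O)$ then meets $F^+(Q_r)$ for every $r>s$. So the same $O$ cannot serve for two values of $s$, and $\{s:\phi_s(\gamma)\in Z\}$ is countable. Tonelli's theorem gives

$$\int_{\mathbb R}\operatorname{Leb}(\phi_{-s}(Z))\,ds=\int_{\mathcal A}\int_{\mathbb R}1\{\phi_s(\gamma)\in Z\}\,ds\,d\gamma=0.$$

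Thus some $\phi_{-s}(Z)$ is null, and so is its affine image $Z$.

The pairs whose product has rank below $K$ are also null. Indeed, the leading $K\times K$ minor of $B\Theta$ is a polynomial on $\mathcal A$ that does not vanish identically.

PART (c): Fix $\gamma\in F(P_0)$, and let $\lambda$ be minus the Euclidean distance to $\gamma$, so that $u(P_0)=0$. For small $s>0$, the matrix $S_{-s}P_0T_{-s}$ is positive, column stochastic, of rank $K$, and close to $P_0$. It therefore belongs to $\mathcal M$. Continuity of $u$ provides $\gamma_s\in F(S_{-s}P_0T_{-s})$ with $\gamma_s\to\gamma$ as $s\downarrow0$. By (5), the pairs $\phi_s(\gamma_s)$ lie in $F^+(P_0)$, and they too converge to $\gamma$. □

## A.2 Proof of Theorem 2

Steps 1–3 prove that (i) implies (ii). Step 4 proves the converse.

STEP 1 (posterior means): Under $\mu\in\Pi(\pi)$, the posterior mean of $\lambda$ is

$$\frac{\int\lambda(B,\Theta)\,e^{-R(B\Theta)}\,d\mu}{\int e^{-R(P)}\,d\pi}\ \le\ \int u(P)\,d\pi(P\mid C),$$

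because $\lambda(B,\Theta)\le u(B\Theta)$. Equality holds when $\mu$ is the image of $\pi$ under a Borel map that picks a maximizer of $\lambda$ from each $F(P)$.[4] Therefore

$$U=\int u\,d\pi(\cdot\mid C),\qquad L=\int l\,d\pi(\cdot\mid C). \tag{6}$$

Mixtures of the two extremal priors attain all intermediate values, so the range of posterior means is $[L,U]$.

STEP 2 (factorizations): Take a non-negative pair for which (2) is finite, and let $c_d>0$ be the sum of column $d$ of its product. The inner sum in (2) equals

$$KL\big(\widehat P^d\,\big\|\,(B\Theta)^d/c_d\big)+(c_d-1-\log c_d).$$

The last term is non-negative, so dividing $\Theta^d$ by $c_d$ cannot increase (2). Moving the column sums of $B$ into the rows of $\Theta$ then makes both factors stochastic without changing their product. (A zero column of $B$ is replaced by any probability vector, and its row of $\Theta$ by zero.)

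Hence $\mathrm{NMF}(\widehat P)$ is the set of minimizers of $R(B\Theta)$ on $\Gamma$. It is non-empty and compact by lower semicontinuity, and it is a union of sets $F(P)$. It follows that

$$\widehat U=u(\widetilde P)\quad\text{for some minimizer }\widetilde P\text{ of }R\text{ on }\mathcal M. \tag{7}$$

STEP 3 (convergence): Almost surely, $\widehat P$ vanishes wherever $P_0$ does. The inequality $\log x\le x-1$ then gives

$$\mathbb E\,R(P_0)\le\sum_{t,d:\,(P_0)_{t,d}>0}N_d\,\frac{\operatorname{Var}(\widehat P_{t,d})}{(P_0)_{t,d}}\le VD.$$

Since $R(\widetilde P)\le R(P_0)$, applying (1) to both matrices yields

$$\|\widetilde P-P_0\|\le 2\sqrt{2R(P_0)/n}\xrightarrow{p}0.$$

Under (i), equation (7) now gives $\widehat U\xrightarrow{p}u(P_0)$. By (6), for every $r>0$,

$$|U-u(P_0)|\le\sup_{P\in\mathcal M:\,\|P-P_0\|\le r}|u(P)-u(P_0)|+2\max_\Gamma|\lambda|\cdot\pi(\|P-P_0\|>r\mid C).$$

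The first term is small for small $r$, and the second tends to zero in probability. So $U\xrightarrow{p}u(P_0)$ as well, which proves (ii).

STEP 4 (necessity): Suppose $u$ is discontinuous at $P_0$. By upper semicontinuity, there are $\varepsilon>0$ and $P_m\to P_0$ in $\mathcal M$ with $u(P_m)\le u(P_0)-\varepsilon$ for all $m\ge1$. Take $N_d=n$ for all $d$, and consider

$$\pi_1=\delta_{P_0},\qquad\pi_2=\sum_{m\ge1}2^{-m}\delta_{P_m}.$$

By (6), the two values of $U$ differ by at least $\varepsilon$, while $\widehat U$ does not depend on the prior. So (3) fails for at least one of these priors. The first is clearly consistent, and it remains to check the second.

Given $r>0$, fix $m$ with $\sum_dKL(P_0^d\|P_m^d)<r^2/16$. By the law of large numbers, with probability tending to one,

$$R(P_m)<nr^2/16\qquad\text{and}\qquad\|\widehat P-P_0\|\le r/2.$$

On this event, (1) gives $R(P)\ge nr^2/8$ whenever $\|P-P_0\|>r$. Hence

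$$\pi_2(\|P-P_0\|>r\mid C)\le\frac{e^{-nr^2/8}}{2^{-m}e^{-nr^2/16}}\longrightarrow0.\qquad\square$$

[4] We use Bertsekas and Shreve (1978, Proposition 7.33). Let $X$ be metrizable, $Y$ compact metrizable, $G\subseteq X\times Y$ closed, and $f:G\to\mathbb R$ lower semicontinuous. Then there is a Borel map assigning to each $x$ in the projection of $G$ a minimizer of $f(x,\cdot)$ over $\{y:(x,y)\in G\}$. Here $X=\mathcal M$, $Y=\Gamma$, $G$ is the graph of $F$, and $f=-\lambda$.

## A.3 Proof of Theorem 3

Call the six positions where $P_0$ equals $1/2$ the *leading* positions. Let $E$ be the set of $P\in\mathcal S_{3,6}$ whose six leading entries all exceed $1/2$.

STEP 1 (the low side): Each entry of $B\Theta$ is an average of entries of $B$. Therefore

$$l(P)\ge\max_{t,d}P_{t,d}\ge\tfrac12-\|P-P_0\|. \tag{8}$$

If no entry of $P$ exceeds $1/2$, then $B=(J_3-I)/2$ and $\Theta_{k,d}=1-2P_{k,d}$ define a pair in $F(P)$. Thus

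$$l(P)\le\tfrac12\quad\text{if no entry of }P\text{ exceeds }\tfrac12. \tag{9}$$

In particular, $l(P_0)=1/2$.

STEP 2 (the high side): We claim that

$$l(P)\ge\tfrac34\quad\text{if }P\in E\text{ and }\|P-P_0\|\le\tfrac1{80}. \tag{10}$$

Let $(B,\Theta)\in F(P)$. Each row of $P$ has an entry above $1/2$, so each row of $B$ does too. A column of $B$ has at most one such entry. After relabeling the three topics, we may therefore write $B_{k,k}=1/2+\varepsilon_k$ with $\varepsilon_k>0$ for $k=1,2,3$.

Choose $i$ with the smallest $\varepsilon_i$. For $k\ne i$, we have $B_{i,k}\le1-B_{k,k}\le1/2-\varepsilon_i$. So each of the two documents $d$ whose leading position is in row $i$ satisfies

$$0<P_{i,d}-\tfrac12\le\varepsilon_i\Theta_{i,d}-\varepsilon_i(1-\Theta_{i,d}),$$

which forces $\Theta_{i,d}>1/2$.

For each $j\neq i$, one of these two documents has $P_{j,d}\le1/20+1/80=1/16$. Since $P_{j,d}\ge B_{j,i}\Theta_{i,d}$, we get $B_{j,i}\le1/8$ for both $j\ne i$. Hence $B_{i,i}\ge3/4$, proving (10). As $P_0$ lies in the closure of $E$, the bound $l$ is discontinuous at $P_0$.

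STEP 3 (the posterior): Under the uniform prior, the columns of $P$ have independent Dirichlet posteriors with parameters $(1+n_{t,d})_t$. Their means are within $O(1/n)$ of the columns of $\widehat P$, and their variances are $O(1/n)$. Thus

$$\int\|P-P_0\|\,d\pi(P\mid C)\xrightarrow{p}0,$$

and $\pi$ is consistent. Combining this with (6), (8) and (10) gives

$$L\ge\tfrac12+\tfrac14\,\pi(E\mid C)-o_p(1). \tag{11}$$

STEP 4 (the gap): The counts $X_1,\dots,X_6$ in the leading positions are independent $\mathrm{Binomial}(n,1/2)$ variables. Let $A_n$ be the event that $\|\widehat P-P_0\|\le1/20$ and

$$\tfrac12(n-\sqrt n)\le X_d\le\tfrac12n\qquad\text{for all }d.$$

Put $q=\Phi(-1)\in(0,1/2)$, where $\Phi$ is the standard normal distribution function. By the central limit theorem, $\mathbb P(A_n)\to(1/2-q)^6>0$.

Since $\mathcal M=\mathcal S_{3,6}$, the unique minimizer of $R$ is $\widehat P$, and so $\widehat L=l(\widehat P)$. On $A_n$, no entry of $\widehat P$ exceeds $1/2$. By (9), $\widehat L\le1/2$ on this event.

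The posterior of the leading entry in column $d$ is $\mathrm{Beta}(X_d+1,\,n-X_d+2)$. This is the law of the $(X_d+1)$-th smallest of $n+2$ independent uniform variables. That order statistic exceeds $1/2$ exactly when at most $X_d$ of the uniforms fall in $[0,1/2]$. Hence, on $A_n$,

$$\pi(E\mid C)\ \ge\ \mathbb P\Big(\mathrm{Binomial}(n+2,\tfrac12)\le\tfrac12(n-\sqrt n)\Big)^6\longrightarrow q^6.$$

By (11), $L-\widehat L\ge q^6/4-o_p(1)$ on $A_n$. Taking $c=q^6/5$, we conclude that

$$\liminf_{n\to\infty}\mathbb P(L-\widehat L\ge c)\ge(1/2-q)^6>0.\qquad\square$$
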